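# How Much Randomization Does Data Splitting Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A test based on one split of an i.i.d. sample depends on an arbitrary ordering or a random seed, and multiple data splitting was proposed in part to remove this dependence. We determine how far it can be removed in two settings. In both, the procedure sees the data only through the order statistics and must be valid for every distribution and every selection rule.

In the first setting, the splits are chosen before any test is computed, and a fraction $\beta$ of the $n$ observations is held out for a binomial test of a set chosen from the rest. The number of possible splits must then grow like $e^{r(\beta)n}$, for an explicit $r(\beta)$. For half splits, this means about $0.217n$ random bits, or $2^{0.217n}$ splits if no randomization is used. Below this rate, some distribution and selection rule drive the size of the single split test, and of the mean and median rules, to one. Above it, a suitable list of splits reproduces the random split test up to an exponentially small error.

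In the second setting, each split suggests its own hypothesis. A rule inspects the p-values of all $N$ splits, which are known only to be valid, and announces at most one discovery. In the worst case, a level $\alpha$ rule with $K$ equally likely seeds needs p-values of order $\alpha K/N$ to have power of larger order than $\alpha$, and this order suffices. A nonrandomized rule therefore improves on the Bonferroni correction over all splits by at most a constant factor. For a fixed hypothesis, a factor of two is enough.

KEY WORDS: Data Splitting, Hypothesis Testing, P-values, Randomization, Reproducibility, Sufficiency.

## 1 Introduction

Data splitting lets one portion of a sample suggest a test statistic or a hypothesis, and leaves the other portion for an ordinary test. Its appeal is that nothing need be assumed about how the suggestion was made. An objection has accompanied it since Moran (1973) and Cox (1975): the conclusion depends on the split. For i.i.d. data the order statistics are sufficient, so the sufficiency principle asks that the conclusion be a function of them alone.

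Romano and DiCiccio (2019) answer this objection by using many splits. Extending Meinshausen et al. (2009) and using Rüschendorf (1982), they show that twice the median or twice the mean of the split p-values is valid in finite samples. When all splits are used, the test is a function of the order statistics. Later work reduces the conservativeness of such rules (Guo and Shah, 2024; Gasparin et al., 2025) or controls the variability left by a random sample of splits (Ritzwoller and Romano, 2023).

This leaves two questions. Using all splits is infeasible, and a random sample of splits still depends on a seed. How short can a list of splits be if it is determined by the order statistics? Also, when the first portion suggests the hypothesis, different splits test different things. Can one of these hypotheses be singled out without randomization?

We answer both questions with matching upper and lower bounds. For the first, with binomial tests and a fixed test fraction $\beta$, the required length is $e^{r(\beta)n+o(n)}$, where $r(\beta)$ is given in (3.2). Random seeds and additional splits are interchangeable, since only the total number of possible splits matters. For the second, with p-values known only to be valid, announcements that can be reproduced with probability $1/K$ cost a multiplicity correction of order $N/K$, where $N$ is the number of splits. Both lower bounds are worst-case statements. They do not say that any particular selection rule in common use fails.

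To our knowledge, neither bound was known. Dvoretzky et al. (1951) show that randomization can be eliminated when there are finitely many nonatomic distributions, which does not cover our setting. The closest recent work is Cohen et al. (2026), on whether randomness is needed to answer a long sequence of adaptive queries. Their mechanisms may use the order of the sample, so a single holdout query presents no difficulty there. The Bonferroni correction over all splits is the sample compression argument of Littlestone and Warmuth (1986).

Several of our tools are borrowed. Ramsey's theorem is used to reduce a general rule to a rule based on ranks, as in Alon et al. (2019). The construction in Section 3 is a soft covering argument (Wyner, 1975; Han and Verdú, 1993), made uniform over selection rules. The matching lower bound combines a change of measure, in the manner of Tyagi and Watanabe (2020), with a case of the principle that a linear posterior mean forces a conjugate prior (Diaconis and Ylvisaker, 1979). Lemma 6.3 counts pivotal elements as in Russo (1981), and was suggested by the argument of Park and Pham (2024).

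Section 2 gives examples. Section 3 treats the choice of splits, and Section 4 the choice of a hypothesis. Section 5 concludes with open questions. Auxiliary results are in Section 6 and proofs are in Section 7.

## 2 Some Motivating Examples

**Example 2.1. (Sorting and Alternating)** To test that $X_1,\dots,X_n$ are uniform on $[0,1]$, use the observations of even rank for selection and those of odd rank for testing. The selection portion cuts $[0,1]$ into gaps, and every gap but the last contains exactly one test point. Let $A$ be the union of the shorter half of the gaps. Then $A$ contains about half of the test points. The gap lengths, multiplied by $n$, behave like independent Gamma(2) variables, so the length of $A$ is about $0.24$. The binomial test of $A$ rejects a true hypothesis with probability tending to one.

**Example 2.2. (Seeds, Hashes and Designed Splits)** One might try to repair Example 2.1 by applying a pseudorandom permutation to the sorted file, by hashing the records, or by using a designed split (Kennard and Stone, 1969; Snee, 1977; Joseph and Vakayil, 2022). Apart from any arbitrary tie-breaking, each of these makes the split a function of the order statistics and perhaps a short seed. Theorem 3.1 applies to every such function.

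**Example 2.3. (Data Snooping)** Suppose the first portion is searched for a subgroup in which a treatment works, and the second portion tests that subgroup. Different splits may return different subgroups, and a report must name one. Natural candidates are the subgroup from the split with the median p-value, or from a split whose neighbors are also significant. Theorem 4.2 applies to every such rule.

## 3 Choosing the Splits from the Order Statistics

Let $X_1,\dots,X_n$ be i.i.d. with distribution $P$ on $[0,1]$. Suppose $b$ observations are used for testing and $a=n-b$ for selection, where $1\le b<n$. We identify a split with the set $S\subset\{1,\dots,n\}$ of ranks of the test observations, so there are $N=\binom nb$ splits. Write $D_S$ and $T_S$ for the unordered test and training samples. If $S$ is uniform and independent of the data, then $D_S$ and $T_S$ are independent i.i.d. samples. We call this the *ordinary random split*. Throughout this section, $b/n\to\beta\in(0,1)$.

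A *scheme with $K$ seeds* is a list $\sigma_1,\dots,\sigma_K$ of measurable maps from the order statistics to the set of splits. It uses the split $S=\sigma_J$, where $J$ is uniform on $\{1,\dots,K\}$ and independent of the data. It is a *rank scheme* if the maps are constant. The same list also describes a nonrandomized multiple split test that uses all $K$ splits.

A *selector* assigns to each training sample $T$ a score $h_T:[0,1]\to\{0,1,\dots,n\}$, jointly measurable in $T$ and its argument. The test statistic is
$$Y_S=\sum_{x\in D_S}h_{T_S}(x).$$
When $h_T$ is the indicator of a set $A_T$, the binomial test of $H_0:P=P_0$ has p-value
$$p_S=\bar B\big(Y_S;\,b,\,P_0(A_{T_S})\big),\qquad \bar B(y;b,\pi)=\Pr\{\mathrm{Bin}(b,\pi)\ge y\}. \tag{3.1}$$
Under the ordinary random split, this p-value is valid for every selector.

With $\gamma$ denoting Euler's constant, define
$$r(\beta)=-\log(1-\beta)-\gamma\beta-(1-\beta)\sum_{j\ge2}\beta^j\log j. \tag{3.2}$$
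Section 6.2 identifies $r(\beta)$ as the information, per observation, that the training sample carries about the ranks of the test sample. In particular, it is positive. We have $r(1/2)=0.1506\ldots$, which is $0.2173\ldots$ bits. The ordinary random half split uses one bit per observation.

### 3.1 Too Few Seeds

**Theorem 3.1.** *Fix $\epsilon>0$. There is $c>0$ such that the following holds for all large $n$. For every scheme with $K\le e^{(r(\beta)-\epsilon)n}$ seeds, there are an absolutely continuous distribution $P$ and a selector of sets such that*
$$\Pr\{Y_S/b\ge P(A_{T_S})+c\}\ge1-e^{-cn}.$$
*For a rank scheme, $P$ may be any continuous distribution.*

Take $P_0=P$. On the event in the theorem, Hoeffding's inequality gives $p_S\le e^{-2c^2b}$, although $H_0$ is true. The selector depends on $P$ and on the scheme, but it sees neither the seed nor the test sample.

### 3.2 Enough Seeds

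**Procedure 3.1.** *(A Fixed List of Splits)*

- *Once and for all, draw $K$ splits independently and uniformly, and publish the list.*
- *Given a data set, sort it.*
- *Use one split chosen uniformly from the list, or use all of them and combine the p-values.*

**Theorem 3.2.** *Fix $\epsilon>0$. There is $c>0$ such that the following holds for all large $n$ and all $K\ge e^{(r(\beta)+\epsilon)n}$. With probability at least $1-e^{-cn}$, the list in Procedure 3.1 has this property. For every $P$ and every selector, the law of $(T_S,Y_S)$ under a uniform choice from the list is within $e^{-cn}$, in total variation, of its law under the ordinary random split.*

Since $P$ is arbitrary, such a list preserves the power of the single split test as well as its level.

### 3.3 Interesting Special Cases

Consider the nonrandomized tests that compute (3.1) on all $K$ splits of a scheme and reject when the median, or the mean, of the p-values is at most $\alpha/2$. Define their size as the supremum of the null rejection probability over $P_0$ and over selectors of sets.

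**Corollary 3.1.** *Fix $\alpha\in(0,1)$ and $\epsilon>0$.*

*(i) If $K\le e^{(r(\beta)-\epsilon)n}$, the size of both tests tends to one, whatever the scheme.*

*(ii) If $K\ge e^{(r(\beta)+\epsilon)n}$, there is a scheme for which both tests have size at most $\alpha+2e^{-cn}$, for some $c>0$ and all large $n$.*

For shorter lists, no other way of combining the p-values can detect the problem from their lack of significance.

**Corollary 3.2.** *If $\log K=o(n)$, then for every sequence of schemes there are a constant $c>0$, distributions $P_0$ and selectors such that, under $H_0$, all $K$ p-values are at most $e^{-cn}$ with probability tending to one.*

**Remark 3.1.** There is no conflict with the finite sample results of Romano and DiCiccio (2019), which allow any number of splits. Their splits are chosen by position in the sample, and the order of an i.i.d. sample is a free supply of randomness. The results above measure how much of that supply is needed.

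## 4 Choosing a Hypothesis After Seeing All Splits

We now place no limit on computation and let the hypothesis depend on the training sample. The results in this section hold in finite samples, for any $1\le b<n$.

A *split procedure* assigns a hypothesis $H(T)$ to each training sample $T$, and a p-value $p(T,D)$ to each pair of unordered samples. The only requirement is conditional validity. If $H(T)$ is true and $D$ is an i.i.d. sample of size $b$, then
$$\Pr\{p(T,D)\le u\}\le u,\qquad 0<u<1. \tag{4.1}$$
This is the assumption of Romano and DiCiccio (2019), with the hypothesis allowed to depend on $T$. Write $p_S=p(T_S,D_S)$. A *true discovery* is the rejection of a false hypothesis.

A *reporting rule* specifies numbers $f_S\ge0$ with $\sum_Sf_S\le1$, which are measurable functions of the order statistics and of all $N$ p-values. With probability $f_S$ it announces that $H(T_S)$ is false, and with the remaining probability it announces nothing. The rule may also be shown names for the hypotheses, so that it can count repeats. Like a rule for combining p-values, it does not interpret them.

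The rule has *level $\alpha$* if, for every $P$ and every split procedure, the probability that it announces a true hypothesis is at most $\alpha$.

An announcement from split $S$ is *$K$-reproducible* if $f_S\ge1/K$. A second analyst with the same data then chooses the same split with probability at least $1/K$. If a rule uses $K$ equally likely seeds, all of its announcements are $K$-reproducible. The sufficiency principle corresponds to $K=1$.

### 4.1 A Bonferroni Method

**Procedure 4.1.** *Fix an integer $K\le N$ and a threshold $t$.*

- *List the splits with $p_S\le t$ in lexicographic order, and keep at most the first $K$.*
- *Set $f_S=1/K$ for each split kept, and $f_S=0$ for the others.*

**Theorem 4.1.** *If $t\le\alpha K/N$, then Procedure 4.1 has level $\alpha$, and all of its announcements are $K$-reproducible. It makes an announcement with probability at least the probability that the ordinary random split gives $p_S\le t$.*

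### 4.2 Optimality of the Bonferroni Method

**Theorem 4.2.** *Let $P$ be any continuous distribution. Let $K\ge1$ and $\delta,\epsilon\in(0,1)$, and suppose*
$$\frac{2}{\delta\epsilon}\cdot\frac{\alpha K}{N}\le t<1.$$
*For every reporting rule of level $\alpha$, there is a split procedure such that, under $P$:*

*(i) the ordinary random split, tested at level $t$, makes a true discovery with probability at least $1-\delta-3\epsilon$;*

*(ii) the reporting rule makes a $K$-reproducible announcement with probability at most $\alpha/\delta+\epsilon$.*

For fixed $\delta$ and $\epsilon$, the thresholds in Theorems 4.1 and 4.2 differ by a constant factor. Thus each bit of randomization that is given up must be paid for by halving the p-values. Taking $K=1$, $\delta=0.4$ and $\epsilon=0.01$ gives a numerical illustration.

**Corollary 4.3.** *Let $N>25$. For every nonrandomized reporting rule of level $0.05$, there is a problem in which a single random split, tested at level $25/N$, makes a true discovery with probability at least $0.57$, while the rule makes an announcement with probability at most $0.135$.*

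For half splits, $25/N$ is of order $\sqrt n\,2^{-n}$.

**Remark 4.1.** The obstacle is a selection that does not repeat. Suppose a hypothesis is announced only if it is suggested, and significant at level $\rho\alpha$, in at least a fraction $\rho$ of the splits. By Markov's inequality this nonrandomized rule has level $\alpha$, as in Theorem 3.1 of Romano and DiCiccio (2019). Theorem 4.2 shows that nothing comparable is available for arbitrary selection.

**Remark 4.2.** The p-values constructed in the proof of Theorem 4.2 are valid but artificial, and they depend on the rule. The theorem concerns what can be guaranteed from (4.1) alone. For binomial p-values, we have only the lower bounds of Section 3.

## 5 Conclusion and Further Questions

Multiple splitting can make the test of a fixed hypothesis obey the sufficiency principle. To do so for every distribution and selection rule, it needs exponentially many splits, and for binomial tests the exponent is $r(\beta)$. When the hypothesis is suggested by the data and only the validity of the p-values is known, even examining every split leaves a price of order $N/K$. We have not settled the following questions.

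- Suppose the p-values are binomial and the rule may examine all $N$ splits before choosing a hypothesis. Can a nonrandomized rule be valid and powerful? Neither of our lower bounds covers this case.
- For schemes not based on ranks, the distribution in Theorem 3.1 has an extremely fine structure. How many seeds are needed when observations are recorded to a fixed precision?
- The selector in Theorem 3.1 may require exponential time. Does a short seed suffice when selectors are computationally limited?
- What is the best constant in Theorem 4.2, and how do the rates change when the split size may vary?

## 6 Appendix A: Auxiliary Results

### 6.1 Reduction to Ranks

**Lemma 6.1.** *Let $\chi$ be a measurable function of the order statistics of $n$ points in $[0,1]$, taking finitely many values. For every $\tau>0$, there is an absolutely continuous $P$ under which $\chi$ equals a constant with probability at least $1-\tau$.*

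*Proof.* Choose $L\ge n$ with $\binom n2/L\le\tau/2$. By Ramsey's theorem (Ramsey, 1930), there is $L'$ such that any $L'$ distinct points contain $L$ points on whose $n$-element subsets $\chi$ is constant.

Draw $L'$ points uniformly from $(0,1)$. By the Lebesgue density theorem, almost surely every increasing $n$-tuple of them is a density point of the level set of $\chi$ that contains it. Fix such points, and take $L$ of them on which $\chi$ is constant.

Let $P$ be uniform on the union of the intervals of radius $\rho$ around these $L$ points, with $\rho$ small. The observations fall in distinct intervals with probability at least $1-\tau/2$. Given which distinct intervals are occupied, the order statistics are uniform on a cube centered at a density point. There are finitely many such cubes, so the result follows on letting $\rho\to0$. ■

### 6.2 The Rate $r(\beta)$

Write $\mathcal G_j$ for the Gamma distribution with shape $j+1$ and scale one. Write $\mathrm{KL}$ for Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information. Let
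$$\Pr\{\kappa=j\}=(1-\beta)\beta^j\quad(j\ge0),\qquad \upsilon\mid\kappa\sim\mathcal G_\kappa. \tag{6.1}$$
Then $\upsilon$ is exponential with rate $1-\beta$, and $\kappa\mid\upsilon$ is Poisson with mean $\beta\upsilon$. Hence $I_\beta:=I(\kappa;\upsilon)=E\,\iota(\kappa,\upsilon)$, where
$$\iota(j,y)=\log\frac{\mathrm{Poi}(j;\beta y)}{(1-\beta)\beta^j}=j\log y-\log j!-\beta y-\log(1-\beta).$$
We have $E\upsilon=1/(1-\beta)$ and $E\log\kappa!=\sum_{j\ge2}\beta^j\log j$. Also,
$$E(\kappa\log\upsilon)=\beta E(\upsilon\log\upsilon)=\frac{\beta\{1-\gamma-\log(1-\beta)\}}{1-\beta}.$$
Substituting gives $r(\beta)=(1-\beta)I_\beta$.

**Lemma 6.2.** *For every $C<\infty$ and $\xi>0$ there is $\eta>0$ with the following property. Let $(k,y)$ take values in $\{0,1,\dots\}\times(0,\infty)$, and suppose*
$$Ek\le C,\qquad E\,\mathrm{KL}\big(\mathcal L(y\mid k)\,\|\,\mathcal G_k\big)\le\eta,\qquad E\big|E(k\mid y)-\beta y\big|\le\eta.$$
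*Then $I(k;y)\ge I_\beta-\xi$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$. The laws of $k$ are tight, so along a subsequence they converge in total variation to some $(\pi_j)$. By Pinsker's inequality, the joint laws converge in total variation to the law with $k\sim\pi$ and $y\mid k\sim\mathcal G_k$.

Fix $u>0$. The third condition gives $E[(k-\beta y)1\{y\le u\}]\to0$. To pass to the limit, we check uniform integrability. Put $\Xi=k\,1\{k>L,\ y\le u\}$, and note that $\mathcal G_j(0,u]\le u^{j+1}/(j+1)!$. The variational formula for KL gives
$$E\,\Xi\le\eta+\log\Big(1+\sup_{j>L}\frac{e^ju^{j+1}}{(j+1)!}\Big).$$
The last term tends to zero as $L\to\infty$. Hence the limit law satisfies $E[(k-\beta y)1\{y\le u\}]=0$ for every $u$.

Differentiating in $u$ gives $\sum_j\pi_j(j-\beta u)u^j/j!=0$. Comparing coefficients gives $\pi_{j+1}=\beta\pi_j$, so the limit law is (6.1). Mutual information is lower semicontinuous under weak convergence, so $\liminf I(k;y)\ge I_\beta$. This is a contradiction. ■

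### 6.3 A Lemma on Choices from a Finite Set

**Lemma 6.3.** *Let $\mathcal S$ have $N$ elements, let $F\subset\mathcal S$, and let $\delta,\epsilon\in(0,1)$. For each $V\subset\mathcal S$, let $g_S(V)\ge0$ satisfy $\sum_{S\in\mathcal S}g_S(V)\le1$. Let $Z$ contain each element of $\mathcal S$ independently with probability $\delta$. Then each $z\subset\mathcal S$ can be assigned a set $V(z)\supset F$ so that:*

*(a) $g_S(V(z))>0$ for every $S\in z\setminus V(z)$;*

*(b) $|V(z)|\le|z\cup F|+\epsilon N$;*

*(c) $E\sum_{S\in Z}g_S(V(Z))\ge\delta\,E\sum_{S\in\mathcal S}g_S(V(Z))$.*

*Proof.* Call $V$ *feasible* for $z$ if $V\supset F$ and $g_S(V)>0$ for every $S\in z\setminus V$. The set $z\cup F$ is feasible. Define
$$\Psi(z)=\max_{V\text{ feasible for }z}\Big\{\sum_{S\in z}g_S(V)-\frac{|V|}{\epsilon N}\Big\},$$
and let $V(z)$ be the first maximizer in some fixed order. Then (a) holds, and comparison with $z\cup F$ gives (b).

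Fix $S$. Write $g_S=g_S(V(Z))$ and
$$d=\big\{\Psi(Z\cup\{S\})-\Psi(Z\setminus\{S\})\big\}_+,$$
which is independent of the event $\{S\in Z\}$.

If $S\in Z$, then $V(Z)$ is feasible for $Z\setminus\{S\}$, so $d\le g_S$. If $S\notin Z$ and $g_S>0$, then $V(Z)$ is feasible for $Z\cup\{S\}$, so $d\ge g_S$. The last inequality is trivial when $g_S=0$. Therefore
$$E(g_S\mid S\in Z)\ge Ed\ge E(g_S\mid S\notin Z).$$
It follows that $E(g_S1\{S\in Z\})\ge\delta Eg_S$. Summing over $S$ gives (c). ■

## 7 Appendix B: Proofs of Results in Text

We first record some standard facts about uniform spacings. Let $P$ be uniform and let $S$ be independent of the data. The training points cut $[0,1]$ into $a+1$ gaps. Let $m=(m_0,\dots,m_a)$ be their lengths and $k=(k_0,\dots,k_a)$ the numbers of test points in them. The vector $m$ is equivalent to $T_S$, and $k$ is equivalent to $S$.

Given $k$, the vector $m$ is Dirichlet$(k_0+1,\dots,k_a+1)$. Given $(k,m)$, the test points are independent and uniform on their gaps. If $R\sim\mathcal G_n$ is independent of $(k,m)$ and $y=Rm$, then given $k$ the coordinates $y_g\sim\mathcal G_{k_g}$ are independent.

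**Proof of Theorem 3.1.** Consider first a rank scheme with $P$ uniform. Let $Q$ be the law of $(k,m)$, so that $k$ takes at most $K$ values.

*Step 1.* We show that there is $\lambda>0$, depending only on $\beta$ and $\epsilon$, such that for all large $n$
$$\frac{dQ'}{dQ}\le e^{\lambda n}\quad\Longrightarrow\quad E_{Q'}\big\|E_{Q'}(k\mid m)/b-m\big\|_1>\lambda. \tag{7.1}$$

Suppose a law $Q'$ satisfies the left side but not the right. Work under $Q'$, with $R$ independent of $(k,m)$ and $y=Rm$. Let $\nu$ be uniform on $\{0,\dots,a\}$ and independent of everything else. Put $W=(\nu,y_0,\dots,y_{\nu-1})$. We have the following four facts.

First, $Ek_\nu=b/(a+1)\le C_0$, where $C_0=1+\beta/(1-\beta)$.

Second, the chain rule and the convexity of KL give
$$E\,\mathrm{KL}\big(\mathcal L(y_\nu\mid k_\nu,W)\,\|\,\mathcal G_{k_\nu}\big)\le\frac{\mathrm{KL}(Q'\|Q)}{a+1}\le\frac{\lambda n}{a+1}.$$

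Third, $E(k\mid y)=E(k\mid m)$ and $\|bm-\beta y\|_1=|b-\beta R|$. So Jensen's inequality gives
$$E\big|E(k_\nu\mid y_\nu,W)-\beta y_\nu\big|\le\frac{E\|E(k\mid y)-\beta y\|_1}{a+1}\le\frac{b\lambda+E|b-\beta R|}{a+1},$$
where $E|b-\beta R|=o(n)$.

Fourth, since $k$ takes at most $K$ values,
$$\log K\ge I(k;y)\ge\sum_{g=0}^aI(k_g;y_g\mid y_0,\dots,y_{g-1})=(a+1)\,I(k_\nu;y_\nu\mid W).$$

Choose $\xi\in(0,\min\{1/3,I_\beta\})$ such that $(1-\beta)(1-3\xi)(I_\beta-\xi)>r(\beta)-\epsilon$. Take $\eta$ from Lemma 6.2 with $C=C_0/\xi$. Choose $\lambda$ so that the second and third bounds are at most $\xi\eta$ for large $n$.

By Markov's inequality, the conditional law of $(k_\nu,y_\nu)$ given $W$ satisfies the conditions of Lemma 6.2 with probability at least $1-3\xi$. The fourth fact then gives
$$\log K\ge(a+1)(1-3\xi)(I_\beta-\xi)>(r(\beta)-\epsilon)n$$
for large $n$. This contradiction proves (7.1).

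*Step 2.* Put $\tau=e^{-\lambda n/2}$, and let $\pi_m$ be the conditional law of $k$ given $m$ under $Q$. Let $\mathcal W_m$ be the set of probability vectors $w$ with $w\le\pi_m/\tau$. By the minimax theorem,
$$v(m):=\max_{q\in[0,1]^{a+1}}\ \min_{w\in\mathcal W_m}\ \sum_kw(k)\,\langle q,\,k/b-m\rangle=\min_{w\in\mathcal W_m}\ \frac12\Big\|\sum_kw(k)\,k/b-m\Big\|_1.$$
The second equality uses the fact that the coordinates of $k/b-m$ sum to zero. The optimizers $q(m)$ and $w_m$ can be chosen measurably, since the objectives are continuous and the constraint sets are compact.

Let $B=\{m:v(m)\le\lambda/2\}$, and suppose $Q(B)\ge\tau$. Define $Q'$ by drawing $m$ from $Q(\cdot\mid B)$ and then $k$ from $w_m$. Its density with respect to $Q$ is at most $\tau^{-2}=e^{\lambda n}$, and the expectation in (7.1) is at most $\lambda$. This contradicts (7.1), so $Q(B)<\tau$.

For $m\notin B$, the event $\{\langle q(m),k/b-m\rangle\le\lambda/2\}$ has $\pi_m$-probability less than $\tau$. Otherwise, conditioning $\pi_m$ on it would give an element of $\mathcal W_m$ showing that $v(m)\le\lambda/2$. Hence
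$$Q\{\langle q(m),k\rangle/b>\langle q(m),m\rangle+\lambda/2\}\ge1-2\tau.$$

*Step 3.* Let $A_T$ consist of the leftmost fraction $q_g(m)$ of gap $g$, for each $g$. This set depends on the training sample alone, and $P(A_T)=\langle q(m),m\rangle$. Given $(k,m)$, the count $Y_S$ is a sum of $b$ independent Bernoulli variables with total mean $\langle q(m),k\rangle$. By Hoeffding's inequality,
$$\Pr\{Y_S/b\ge P(A_{T_S})+\lambda/4\}\ge1-2\tau-e^{-b\lambda^2/8}.$$
This proves the result for rank schemes and uniform $P$. The probability integral transform preserves ranks, so the result extends to every continuous $P$.

For a general scheme, apply Lemma 6.1 to $\chi=(\sigma_1,\dots,\sigma_K)$. This gives an absolutely continuous $P$ under which the scheme agrees with a rank scheme with probability at least $1-e^{-n}$. Use the selector constructed for that rank scheme. ■

**Proof of Theorem 3.2.** Write $X_i=F^{-1}(U_i)$, where $F$ is the distribution function of $P$ and the $U_i$ are uniform. A selector for the $X_i$ defines a selector for the $U_i$, and $F^{-1}$ is monotone. So it suffices to treat uniform $P$.

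Let $Q_0$ be the law of $(k,m)$ under the ordinary random split. Its $k$-marginal $\mu$ is uniform on the $N$ possible vectors. Denote its $m$-marginal by $\mu'$. Given $m$, the vector $k$ is multinomial, so the density of $Q_0$ with respect to $\mu\otimes\mu'$ is
$$\Lambda(k,m)=\mathrm{Mult}(k;b,m)/\mu(k).$$

*Step 1.* Put $\Lambda_0=e^{(r(\beta)+\epsilon/2)n}$. We show that $Q_0\{\Lambda>\Lambda_0\}$ is exponentially small.

Let $(k_g,y_g)$, $g=0,\dots,a$, be i.i.d. from (6.1), and let $R=\sum_gy_g$. Conditional on $\sum_gk_g=b$, the pair $(k,y/R)$ has law $Q_0$ and $R\sim\mathcal G_n$. The conditioning event has probability $N(1-\beta)^{a+1}\beta^b=e^{-o(n)}$. On this event,
$$\log\Lambda=\sum_g\iota(k_g,y_g)+\log\Pr\Big\{\sum_gk_g=b\Big\}-\log\mathrm{Poi}(b;\beta R).$$

The middle term is negative. By Stirling's formula, the last term is at most $\epsilon n/4$ when $R/n$ lies in a small fixed neighborhood of one. This fails with exponentially small probability.

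Since $\iota(j,y)\le-\log\{(1-\beta)\beta^j\}$, the variable $\iota$ has a finite exponential moment of some positive order. Chernoff's bound then shows that the first term exceeds $(a+1)I_\beta+\epsilon n/8$ with exponentially small probability. This remains true after conditioning on an event of probability $e^{-o(n)}$. As $(a+1)I_\beta=r(\beta)n+o(n)$, the claim follows.

*Step 2.* Let $\theta=(\theta_0,\dots,\theta_a,\mathcal E)$, where each $\theta_g$ is a distribution on $\{0,\dots,n\}$ and $\mathcal E\subset\{0,\dots,bn\}$. Let $F_\theta(k)$ be the probability that a sum of independent variables, $k_g$ of them drawn from $\theta_g$ for each $g$, lies in $\mathcal E$.

For any selector and any event determined by $(T_S,Y_S)$, the conditional probability of the event given $(k,m)$ has the form $F_{\theta(m)}(k)$. If the list consists of $k^1,\dots,k^K$, the total variation distance in the theorem is therefore at most
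$$\Delta=\int\sup_\theta\Big|\frac1K\sum_{j=1}^K\Lambda(k^j,m)F_\theta(k^j)-\sum_k\mu(k)\Lambda(k,m)F_\theta(k)\Big|\,\mu'(dm).$$
This bound does not depend on the selector.

Round the probabilities in each $\theta_g$ so that $\theta_g$ moves by at most $e^{-n}/n$ in total variation. This changes $F_\theta$ by at most $e^{-n}$, and leaves a finite set $\Theta$ with $\log|\Theta|=O(n^3)$. Since $\sum_k\mu(k)\Lambda(k,m)=1$, restricting the supremum to $\Theta$ changes $E\Delta$ by at most $2e^{-n}$. Replacing $\Lambda$ by $\Lambda1\{\Lambda\le\Lambda_0\}$ changes it by at most $2Q_0\{\Lambda>\Lambda_0\}$.

For fixed $m$ and $\theta$, the remaining summands are i.i.d., lie in $[0,\Lambda_0]$, and have second moment at most $\Lambda_0$. By Bernstein's inequality and the standard bound for a finite maximum (Boucheron et al., 2013, Chapter 2), the expected maximum deviation over $\Theta$ is at most a constant multiple of
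$$\sqrt{\frac{\Lambda_0\log(2|\Theta|)}{K}}+\frac{\Lambda_0\log(2|\Theta|)}{K}.$$
Since $\Lambda_0/K\le e^{-\epsilon n/2}$, we obtain $E\Delta\le e^{-2cn}$ for some $c>0$ and all large $n$. Markov's inequality completes the proof. ■

**Proof of Corollaries 3.1 and 3.2.** Take $P_0$ and the selector from Theorem 3.1. The expected fraction of the $K$ p-values exceeding $e^{-2c^2b}$ is at most $e^{-cn}$. Hence their mean and median tend to zero in probability, which proves Corollary 3.1(i). If $\log K=o(n)$, the expected number exceeding $e^{-2c^2b}$ is at most $Ke^{-cn}\to0$. This proves Corollary 3.2, after renaming the constant.

For Corollary 3.1(ii), use a list from Theorem 3.2. A uniformly chosen split from this list satisfies $\Pr\{p_S\le u\}\le u+e^{-cn}$ under $H_0$. By Markov's inequality, the median test rejects with probability at most $2\Pr\{p_S\le\alpha/2\}\le\alpha+2e^{-cn}$. By the inequalities of Markov and Jensen, the mean test rejects with probability at most $(2/\alpha)E(\alpha-p_S)_+\le\alpha+2e^{-cn}$. ■

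**Proof of Theorem 4.1.** Let $S^*$ be an ordinary random split. By (4.1), the probability of announcing a true hypothesis is at most
$$\frac1K\sum_S\Pr\{H(T_S)\text{ true},\ p_S\le t\}=\frac NK\Pr\{H(T_{S^*})\text{ true},\ p_{S^*}\le t\}\le\frac{Nt}{K}\le\alpha.$$
If $M$ of the p-values are at most $t$, an announcement is made with probability $\min(1,M/K)\ge M/N$. Finally, $EM/N=\Pr\{p_{S^*}\le t\}$. ■

**Proof of Theorem 4.2.** Each hypothesis will be named by its training sample, so the names add nothing to the order statistics $x$. Every p-value will equal $t$ or $1$. For a set $V$ of splits, let $f_S(x,V)$ be the reporting probabilities when the p-values equal $1$ on $V$ and $t$ elsewhere. Put
$$g_S(x,V)=f_S(x,V)\,1\{f_S(x,V)\ge1/K\}.$$

*Step 1: an idealized procedure.* Let $Z$ contain each split independently with probability $\delta$, independently of the data $X$. The splits in $Z$ will be those with true hypotheses. Fix an integer $L\ge4/t$. We define sets $V_l(x,z)$ and functions $\omega_l(T)$ recursively, for $l=1,\dots,L$.

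Call a training sample $T$ *blocked* at stage $l$ if $\omega_1(T)+\dots+\omega_{l-1}(T)>tL/2$. Let $F_l(x)$ be the set of splits whose training sample is blocked at stage $l$. For each $x$, let $V_l(x,\cdot)$ be given by Lemma 6.3, applied to $g(x,\cdot)$ and $F_l(x)$. With $S^*$ an independent ordinary random split, define
$$\omega_l(T)=\Pr\{S^*\notin V_l(X,Z)\mid T_{S^*}=T,\ S^*\in Z\}.$$
A blocked $T$ has $\omega_l(T)=0$, and always $\omega_l\le1$. Therefore
$$\bar\omega(T):=\frac1L\sum_{l=1}^L\omega_l(T)\le\frac t2+\frac1L\le\frac{3t}4\qquad\text{for every }T. \tag{7.2}$$

In the idealized procedure, we draw $\ell$ uniformly from $\{1,\dots,L\}$, independently of $(X,Z)$, and put $V=V_\ell(X,Z)$. The true hypotheses are those of the splits in $Z$. The p-values are $1$ on $V$ and $t$ elsewhere. Let
$$e=E\sum_{S\in Z}g_S(X,V).$$
The probability of announcing a true hypothesis is at least $e$.

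*Step 2: approximation by genuine split procedures.* Divide $[0,1]$ into $G$ intervals of equal $P$-probability, called cells. Generate two random tables, with all entries independent. The first assigns a Bernoulli$(\delta)$ value to every multiset of $a$ cells. The second assigns a uniform element of $\{1,\dots,L\}$ to every multiset of $n$ cells. Write $\zeta(T)$ and $\ell(x)$ for the entries indexed by the cells of $T$ and of $x$, and put $Z(x)=\{S:\zeta(T_S)=1\}$.

Let $P_T$ be the empirical distribution of $T$. If $\zeta(T)=0$, let $H(T)$ state that the distribution is $P_T$. If $\zeta(T)=1$, let it state that the distribution is $P$ or $P_T$. Under $P$, the hypothesis $H(T)$ is true exactly when $\zeta(T)=1$.

Given $T$ and $D$ without ties, let $x$ be their union and let $S$ be the set of ranks of $D$. Put $\tilde p(T,D)=1$ if $S\in V_{\ell(x)}(x,Z(x))$, and $\tilde p(T,D)=t$ otherwise. If there are ties, put $\tilde p=1$. With the tables fixed, let
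$$\tilde\omega(T)=\Pr\{\tilde p(T,D)=t\},$$
where $D$ is drawn from $P$. Finally, let $p=\tilde p$, except that $p(T,D)=1$ when $\zeta(T)=1$ and $\tilde\omega(T)>t$.

For every pair of tables, (4.1) holds under $P$ by construction. It also holds under $P_T$, because there are then always ties between $D$ and $T$. So every pair of tables defines a split procedure.

Now keep $n$ fixed and let $G\to\infty$. Any fixed number of independent observations lie in distinct cells with probability tending to one. When the points of $x$ lie in distinct cells, $(Z(x),\ell(x))$ has the law of $(Z,\ell)$. When the points of $T$, $D$ and $D'$ lie in distinct cells, the only table entry consulted for both $T\cup D$ and $T\cup D'$ is $\zeta(T)$. Computing two moments, with $D$ and $D'$ independent, gives
$$E\big[\{\tilde\omega(T)-\bar\omega(T)\}^2\ \big|\ \zeta(T)=1\big]\to0,$$
where the expectation is over $T$ and the tables.

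By (7.2), the probability that $\zeta(T)=1$ and $\tilde\omega(T)>t$ tends to zero. Since $N$ is fixed, so does the probability that $p$ and $\tilde p$ differ on any split of the sample. Thus, averaged over the tables, the joint law of the data, the truth values and the p-values converges in total variation to that of the idealized procedure. The rule has level $\alpha$ for every pair of tables, so
$$e\le\alpha. \tag{7.3}$$

*Step 3: the two probabilities.* We first work with the idealized procedure. By Lemma 6.3(c) and (7.3), the probability of a $K$-reproducible announcement is
$$E\sum_Sg_S(X,V)\le e/\delta\le\alpha/\delta.$$

By Lemma 6.3(a), every $S\in Z\setminus V$ has $g_S(X,V)\ge1/K$. Hence
$$E|Z\setminus V|\le Ke\le K\alpha\le\epsilon N/2,\qquad E\bar\omega(T_{S^*})=\frac{E|Z\setminus V|}{\delta N}\le\frac{K\alpha}{\delta N}.$$
A training sample blocked at any stage has $\bar\omega>t/2$. By Markov's inequality and the assumption on $t$,
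$$E|F_l(X)|\le\frac{2K\alpha}{\delta t}\le\epsilon N\qquad\text{for every }l.$$

Lemma 6.3(b) now gives
$$E|Z\cup V|=E|V|+E|Z\setminus V|\le(\delta+2\epsilon)N+\epsilon N/2.$$
Every split outside $Z\cup V$ has a false hypothesis and p-value $t$. So the ordinary random split makes a true discovery with probability at least $1-\delta-5\epsilon/2$.

It remains to choose one pair of tables. Regard the probabilities in (i) and (ii) as functions of the tables. By Step 2, their means converge to the idealized values as $G\to\infty$. With $\tilde p$ in place of $p$, their variances tend to zero, since two independent samples in distinct cells consult disjoint entries. Replacing $\tilde p$ by $p$ changes each of them by an amount tending to zero in mean. Both therefore converge in probability to the idealized values, and for large $G$ some pair of tables satisfies (i) and (ii). ■
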